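# A Sharp Threshold for Distribution-Free Similarity-based Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a similarity-based classifier can match the Bayes classifier without knowing the similarity function or the data distribution. There are $n$ independent samples, and similarities take one of $q$ values. They are observed on a fixed set of pairs, $k$ per sample, through a known noise channel of capacity $C$. No symmetry, metric property or smoothness is assumed, and errors are averaged over the number of training labels. If $kC\le(1-\epsilon)\frac12\ln n$, a generative mixture of prototypes comes within $n^{-c}$ of the Bayes classifier that sees the same data, uniformly over all problems. If $kC\ge(1+\epsilon)\frac12\ln n$, every classifier is close to random guessing on some problem whose Bayes error is close to zero. For exact similarities the threshold is $\frac12\log_q n$ comparisons per sample. For random networks it is a maximum edge probability of $\frac e2\frac{\ln n}{n}$. We do not give an efficient algorithm for the classifier.

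## 1. Classification from Limited Similarity Information

A similarity-based classifier never sees the samples themselves. It sees some class labels and the outcomes of pairwise comparisons, such as alignment scores, human judgements or links in a network. For a large collection, usually only a few comparisons per sample are available, or each comparison is very noisy.

Cazzanti and Gupta [2007] approach this problem generatively. They start from the Bayes classifier, which cannot be used because the distribution is unknown, and replace it by a local model of finite-valued similarities. They prove consistency when every test sample is eventually duplicated in the training set and the similarity recognizes duplicates. They also consider mixture models, and note two obstacles: the number of components is unknown, and clustering may be ill-posed without metric properties. They leave open how such a mixture should be trained.

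We study the question behind this program. *For an arbitrary similarity, can a model learned from the data classify as well as the true model?* The benchmark is the Bayes classifier that knows the similarity function and the distribution, and sees the same comparisons and labels as the learner. We ask for one guarantee that holds for all problems at a given sample size.

The answer depends on one number. Suppose the similarities take finitely many values, the compared pairs are fixed in advance, and each sample is compared with $k$ others through a known channel of capacity $C$ nats. Then each sample's comparisons can carry $kC$ nats of information. With $G$ classes, and errors averaged over the number of training labels, we prove that for every fixed $\epsilon>0$,

$$
\inf_{\text{classifiers}}\ \sup_{\text{problems}}\ \big(\text{error}-\text{Bayes error}\big)\ \longrightarrow\
\begin{cases}0 & \text{if } kC\le(1-\epsilon)\tfrac12\ln n,\\[2pt] 1-1/G & \text{if } kC\ge(1+\epsilon)\tfrac12\ln n.\end{cases}
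\tag{1}
$$

The channel and the pattern of comparisons may change arbitrarily with $n$. Below the threshold, a mixture classifier with no tuning parameters attains the limit, so neither obstacle to mixtures is a statistical one. Above the threshold, no method has a better worst case than random guessing.

The factor $\frac12$ has a simple source. At this level of information, any problem can be imitated by about $e^{kC}$ prototypes. Their table of similarities has $e^{2kC}$ entries, and this number must be small compared with $n$.

Section 2 reviews prior work. Section 3 defines the setting and the classifier, and Section 4 evaluates the threshold in three examples. Sections 5 and 6 prove the two halves of (1). We end with open questions.

## 2. Prior Research

Similarity-based classifiers include nearest neighbor rules, generative models, and methods that treat similarities as features or kernels [Chen et al., 2009]. Finite-sample guarantees typically assume that the similarity suits the task, for example through a margin condition [Balcan et al., 2008].

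Convergence to the Bayes error is well understood for metrics. It is possible in every separable metric space [Hanneke et al., 2021], and the complete separable spaces where the nearest neighbor vote achieves it have been characterized [Pestov, 2025]. These results concern one distribution at a time. Even for Euclidean features, convergence cannot be uniform over distributions [Devroye, 1982].

Sparse comparisons are studied mostly through block models [Saade et al., 2016]. At bounded degree, optimal accuracy is known for particular parametric families [Mossel et al., 2016], and the parameters can be impossible to estimate from the graph [Mossel et al., 2015]. Abbe and Sandon [2015] treat unknown parameters with a fixed number of blocks. Consistent vertex classification [Tang et al., 2013] and nonparametric model estimation [Borgs et al., 2021] allow much richer models, but need growing degrees and treat one model at a time. We know of no earlier guarantee that matches the Bayes error uniformly over all similarity functions and all designs of bounded degree.

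Our classifier is a Bayesian block model in the tradition of Nowicki and Snijders [2001]. Passing from a divergence bound to a prediction bound is standard [Merhav & Feder, 1998]. To obtain the divergence bound we combine soft covering [Wyner, 1975, Han & Verdú, 1993] with Lindeberg's replacement method [Chatterjee, 2006], in a way related to continuity arguments for entropy [Polyanskiy & Wu, 2016]. The converse uses Shannon's random coding argument, the one-time pad, and the comparison with erasure channels of Polyanskiy and Wu [2020].

## 3. The Prototype Mixture Classifier

Let $(X_i,Y_i)$, $i=1,\dots,n$, be drawn independently from a distribution $\mu$ on $\mathcal B\times\{1,\dots,G\}$, where $\mathcal B$ is any measurable space and $G\geq2$. Let $s:\mathcal B\times\mathcal B\to\Omega$ be measurable, where $|\Omega|=q$ is finite. We also allow random similarities. In that case $s(x,z)$ is a distribution on $\Omega$, and the values for different ordered pairs are drawn independently given the samples. A *problem* is a triple $(\mathcal B,s,\mu)$.

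A *design* is a set of ordered pairs $(i,j)$ with $i\ne j$, fixed before the samples are drawn. The *degree* of $i$ is the number of listed pairs containing $i$. A design is *$k$-regular* if every degree equals $k$ and no pair is listed in both orders.

If a listed pair has similarity $a$, we observe an independent draw from a known distribution $W_a$ on an arbitrary measurable space. Write $S$ for the collection of observations. The capacity $C$ is the largest mutual information between $a$ and the observation, over all distributions of $a$.

Put the samples in a uniformly random order. The first $m$ are training samples and the next is the test sample. A classifier knows the design and the channel, and sees $S$ and the training labels. Let $L_m$ be its probability of error. Let $L_m^*$ be the least such probability for the given problem. It is attained by the Bayes classifier and is nonincreasing in $m$. The mean errors are

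$$
\bar L=\frac1n\sum_{m=0}^{n-1}L_m,\qquad \bar L^*=\frac1n\sum_{m=0}^{n-1}L_m^* .
$$

Thus $\bar L$ is the expected fraction of mistakes when the samples are classified one at a time and each label is then revealed.

Let $P$ be the true law of the data $(S,Y_1,\dots,Y_n)$. We replace it by the law $Q$ generated as follows.

1. Draw $N$ uniformly from $\{1,\dots,n\}$.
2. Create $N$ prototypes. Draw their labels and their $N\times N$ table of similarities uniformly.
3. Assign each sample independently and uniformly to one of $N+1$ components: the prototypes, or a *background* component.
4. Samples assigned to prototypes inherit their labels and similarities. Every label or similarity involving a background sample is drawn independently and uniformly.
5. Pass the similarities through the channel.

The *prototype mixture classifier* predicts

$$
\hat y=\arg\max_{g}\ Q\big(Y_{\rm test}=g\mid S,\ \text{training labels}\big).
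\tag{2}
$$

Unlike the centroids of Cazzanti and Gupta, the prototypes are latent. The classifier averages over all clusterings and never selects one.

## 4. Examples

### 4.1. Exact Similarities

Without noise, $C=\ln q$, and the threshold in (1) is $k=\frac12\log_q n$. It is the same for every regular design, whether the comparisons form an expander or a union of small complete groups.

### 4.2. A Complete but Noisy Matrix

Let $\{-1,1\}\subset\Omega\subset[-1,1]$, and observe each unordered pair once with additive Gaussian noise of variance $\sigma^2$. Then $k=n-1$, and $C\sim1/(2\sigma^2)$ as $\sigma\to\infty$. The threshold is $\sigma^2=n/\ln n$, and the Bayes error can be matched uniformly on the noisier side.

### 4.3. Sparse Networks

Join samples $i$ and $j$ with probability $(\lambda/n)\,w(X_i,X_j)$, where $\lambda$ is known and $w$ is any symmetric measurable function with values in $[0,1]$. This is a random binary similarity, observed through a channel that shows a $1$ as an edge with probability $p=\lambda/n$ and never shows a $0$. As $p\to0$,

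$$
C=p\max_{0\le\pi\le1}(-\pi\ln\pi)+O(p^2)=p/e+O(p^2).
$$

The threshold is therefore $\lambda=\frac e2\ln n$. In particular, for fixed $\lambda$, one classifier has asymptotically optimal mean error for all such block models at once, whatever their parameters and number of blocks.

## 5. Uniform Consistency

Write $D$ for relative entropy. Let $\bar W=\frac1q\sum_aW_a$ and $\chi=\max_a\int(dW_a/d\bar W-1)^2\,d\bar W$. We first record some estimates that are uniform over channels.

**Lemma 1:**

(a) Suppose $u=dP_1/dP_0\le b$. There is a constant $K_b$, depending only on $b$, such that for $|\rho|\le\frac12$,
$$
\int(u-1)^2dP_0\le K_bD(P_1\|P_0),\qquad \int u^{1+\rho}dP_0\le1+(\rho+K_b\rho^2)D(P_1\|P_0).
$$

(b) $C\le\chi\le qK_qC$.

(c) For $\eta\in(0,1]$ there are $\rho\in(0,\frac12]$, depending only on $q$ and $\eta$, and a distribution $R$ such that $\int(dW_a/dR)^{1+\rho}dR\le e^{\rho(1+\eta)C}$ for all $a$.

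**Proof:** (a) Taylor's theorem in $\rho$ gives
$$
u^{1+\rho}\le u+\rho u\ln u+\rho^2\max(u^{1/2},u^{3/2})\ln^2u .
$$
Both $(u-1)^2$ and the coefficient of $\rho^2$ are continuous on $[0,b]$ and vanish to second order at $1$. The function $u\ln u-u+1$ is positive except for a double zero at $1$, so a multiple of it dominates both. Its integral is $D(P_1\|P_0)$.

(b) The mutual information of any input is at most $\max_aD(W_a\|\bar W)\le\chi$. The average of $D(W_a\|\bar W)$ over $a$ is the mutual information of the uniform input, so each term is at most $qC$. Apply (a), using $dW_a/d\bar W\le q$.

(c) The output law $R^*$ of a capacity-achieving input satisfies $D(W_a\|R^*)\le C$ for all $a$ [Kemperman, 1974]. Put $R=(1-\alpha)R^*+\alpha\bar W$ with $\alpha=\eta/(3q)$. By convexity, $D(W_a\|R)\le(1+\eta/3)C$. Also $dW_a/dR\le q/\alpha$. Apply (a) with $\rho K_{q/\alpha}\le\eta/3$. ∎

The next lemma is a standard form of soft covering.

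**Lemma 2:** Let $\kappa_z$ be probability densities with respect to a probability measure, with $\int\kappa_z^{1+\rho}\le\Gamma^\rho$ for all $z$ and some $\rho\in(0,1]$. If $Z_1,\dots,Z_N$ are independent and identically distributed, then
$$
E\Big\|\frac1N\sum_l\kappa_{Z_l}-E\kappa_{Z_1}\Big\|_1\le3(\Gamma/N)^{\rho/2}.
$$

**Proof:** We may assume $\Gamma\le N$. The part of $\kappa_z$ where $\kappa_z>N$ has integral at most $(\Gamma/N)^\rho$, and contributes at most twice that. The remaining part has squared $L^2$ norm at most $N^{1-\rho}\Gamma^\rho$. By independence and the Cauchy–Schwarz inequality, it contributes at most $(\Gamma/N)^{\rho/2}$. ∎

The main step shows that $Q$ is close to the law of every problem.

**Lemma 3:** Let $\epsilon\in(0,1)$. Suppose all degrees are at most $k$ and $kC\le(1-\epsilon)\frac12\ln n$. Then $D(P\|Q)=O(n^{1-c_1})$ for every problem. Here $c_1>0$ and the implied constant depend only on $q$, $G$ and $\epsilon$.

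**Proof:** It suffices to treat finite $\mathcal B$ and deterministic $s$. To see this, draw a large finite population from $\mu$, freeze its table of similarities, and draw the $n$ samples from it with replacement. When no member is drawn twice, the data have law $P$. So $P$ is a total variation limit of mixtures of finite deterministic problems, and $D(\cdot\|Q)$ is convex and lower semicontinuous.

Let $P_0$ be the law of the data when all samples are background samples. For a distribution $\nu$ of samples, let $P_\nu$ be the law of the data, $E_\nu$ its expectation, and $p_\nu=dP_\nu/dP_0$. Put
$$
M=\lceil n^{\epsilon/16}\rceil,\qquad N_1=\lceil n^{1/2-\epsilon/8}\rceil,\qquad N=MN_1,
$$
and take $n$ large enough that $N\le n$. Let $\nu^+$ draw a background sample with probability $1/(N+1)$, and otherwise draw from $\nu$. Then
$$
p_{\nu^+}\ge e^{-n/N}p_\nu .
\tag{3}
$$
Draw $N$ labelled prototypes independently from $\mu$, and let $\zeta$ be their empirical distribution. We compare $P=P_\mu$ with $P_{\zeta^+}$.

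*Step 1: replacing one sample.* In the $i$th hybrid model, samples $1,\dots,i$ are drawn from $\zeta$, by choosing uniform indices, and the rest are drawn from $\mu$. Let $O_i$ consist of the label of sample $i$ and the observations on its pairs. Let $O_{-i}$ be the remaining data.

Given the other samples, let $\kappa_z$ be the density of $O_i$, relative to its law under $P_0$, when sample $i$ equals $z$. Hybrids $i-1$ and $i$ give the same law to the other samples and $O_{-i}$. Conditionally on these, $O_i$ has density $\kappa_\mu=\int\kappa_z\,d\mu(z)$ in the first hybrid and $\kappa_\zeta=\int\kappa_z\,d\zeta(z)$ in the second.

Take $\rho$ and $R$ from Lemma 1(c) with $\eta=\epsilon/2$, and put $\Gamma=Ge^{(1+\eta)kC}\le Gn^{1/2-\epsilon/4}$. We claim that, averaging over the prototypes and the other samples,
$$
E\|\kappa_\mu-\kappa_\zeta\|_1\le\tau:=2\sqrt{2k\chi/M}+3(\Gamma/N_1)^{\rho/2}.
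\tag{4}
$$

Lemma 2 does not apply directly, because the neighbors of $i$ may themselves be prototypes. Divide the prototypes into $M$ blocks of size $N_1$ and fix one block. Let $r$ count the pairs at $i$ whose other sample has its index in this block. Then $Er\le k/M$.

Replace the law of the observation on each of these pairs by $\bar W$. By Pinsker's inequality, this changes every $\kappa_z$ by at most $\sqrt{2r\chi}$ in $L^1$. The modified family of densities is independent of the prototypes in the block. Lemma 2 applies to it with the stated $\Gamma$, using the reference measure that is uniform on the label, $\bar W$ on these $r$ pairs, and $R$ on the other pairs. Hence the average of $\kappa_z$ over the block is within $\tau$ of $\kappa_\mu$ in expected $L^1$ distance. Averaging over blocks proves (4).

Now fix prototypes for which the sum over $i$ of the conditional expectations of $\|\kappa_\mu-\kappa_\zeta\|_1$ is at most $n\tau$.

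*Step 2: replacing all samples.* Let $\psi=\ln p_{\nu^+}$, where $\nu$ is either $\mu$ or $\zeta$. This function is bounded. It is the sum of a function of $O_{-i}$ and $\ln f$, where $f$ is the conditional density of $O_i$ given $O_{-i}$ under $P_{\nu^+}$. Under that law, sample $i$ is a background sample with probability $1/(N+1)$, independently of $O_{-i}$. Therefore $f\ge1/(N+1)$, and $\int f=1$.

Let $t=\ln G+k\chi+2\ln n$. Then $|\min(\ln f,t)|\le t$. For $\kappa\in\{\kappa_\mu,\kappa_\zeta\}$, convexity gives $\int\kappa^2\le G(1+\chi)^k\le e^t/n^2$. Since $\ln u\le\sqrt u$,
$$
0\le\int\kappa\,(\ln f-t)_+\le e^{-t/2}\int\kappa\sqrt f\le1/n .
$$
It follows that $|\int(\kappa_\mu-\kappa_\zeta)\ln f|\le t\|\kappa_\mu-\kappa_\zeta\|_1+1/n$. Summing over the hybrids,
$$
|E_\mu\psi-E_\zeta\psi|\le\Delta:=tn\tau+1 .
\tag{5}
$$

*Step 3: the divergence.* Apply in turn (3), (5), Gibbs' inequality, (3) and (5):
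$$
\begin{aligned}
E_\mu\ln p_\mu&\le E_\mu\ln p_{\mu^+}+n/N\\
&\le E_\zeta\ln p_{\mu^+}+\Delta+n/N\\
&\le E_\zeta\ln p_\zeta+\Delta+n/N\\
&\le E_\zeta\ln p_{\zeta^+}+\Delta+2n/N\\
&\le E_\mu\ln p_{\zeta^+}+2\Delta+2n/N .
\end{aligned}
$$
The mixture $Q$ gives $P_{\zeta^+}$ weight at least $n^{-1}G^{-N}q^{-N^2}$. Hence
$$
D(P\|Q)\le2\Delta+2n/N+N^2\ln q+N\ln G+\ln n .
$$
By Lemma 1(b), $k\chi=O(\ln n)$. So $t=O(\ln n)$ and $\tau=O(n^{-\epsilon/32}\sqrt{\ln n}+n^{-\rho\epsilon/16})$. Finally, $N^2=O(n^{1-\epsilon/8})$ and $n/N\le n^{5/8}$. ∎

**Theorem 1:** For all $q$, $G$ and $\epsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let all degrees be at most $k$, and let $kC\le(1-\epsilon)\frac12\ln n$. Then for every problem, the classifier (2) satisfies
$$
\bar L\le\bar L^*+n^{-c}.
$$
For a single training size $m\ge r:=\lfloor n^{1-c}\rfloor$, draw $j$ uniformly from $\{0,\dots,r\}$, discard $j$ random training labels, and apply (2). The resulting error is at most $L^*_{m-r}+n^{-c}$.

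**Proof:** Choose $c$ and $n_0$ so that Lemma 3 gives $2D(P\|Q)\le n^{1-3c}$. Let $D_m$ be the expected relative entropy between the posteriors of the test label under $P$ and $Q$, given $S$ and $m$ labels. The chain rule, applied to each order, gives $\sum_mD_m\le D(P\|Q)$.

The excess error of a plug-in decision is at most the $L^1$ distance between the posteriors. By Pinsker's and Jensen's inequalities, $L_m-L_m^*\le\sqrt{2D_m}$. So the average excess error over any $v$ values of $m$ is at most $\sqrt{n^{1-3c}/v}$.

Taking $v=n$ gives the first claim. The error in the second claim is the average of $L_{m-r},\dots,L_m$. Take $v=r+1$ and use the monotonicity of $L_m^*$. ∎

Theorem 1 also gives consistency in the usual sense, with no assumption about duplicates. Fix a channel and a problem. Let $L^{(j)}$ be the Bayes error when a test sample and $j$ training samples are compared in all ordered pairs. These numbers decrease to a limit $L^{(\infty)}$, and no classifier on any design has smaller error.

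**Corollary:** Divide the samples into groups of size $b$, with fewer than $b$ left over, and compare all ordered pairs within each group. If $b\to\infty$ and $b=o(\ln n)$, the classifier (2) satisfies $\bar L\to L^{(\infty)}$.

**Proof:** Here $kC\le2b\ln q=o(\ln n)$, so Theorem 1 applies. The number of members of its group that precede a given sample is uniform on $\{0,\dots,b-1\}$. Hence $\bar L^*\le b/n+b^{-1}\sum_{j<b}L^{(j)}\to L^{(\infty)}$. ∎

For exact similarities under the assumptions of Cazzanti and Gupta, $L^{(\infty)}$ is the ordinary Bayes error, since a vote among duplicates attains it.

## 6. Failure Above the Threshold

Fix a $k$-regular design with $J:=kC\ge(1+\epsilon)\frac12\ln n$. We build a random problem in which a small fraction of the samples act as *relays*. Each relay uses almost all its comparisons to announce a name. There are well over $\sqrt n$ names, so there are too many pairs of names for a learner to study. Comparisons between relays can then carry secret keys, and those keys conceal the labels of the other samples.

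Fix $\delta\in(0,1/100]$ with $(1-4\delta)(1+\epsilon)>1$. The letter $K$ denotes constants that depend only on $q,G,\epsilon,\delta$ and may change between uses. We take $n$, and hence $J$, large. A probability is *negligible* if it is at most $K\exp(-J^{1/10}/K)$.

### 6.1. Construction

Let $d$ be the least even integer with $d\ge q/\delta$, and let $\pi^*$ be a capacity-achieving input law. Choose a map $F:\mathbb Z_d\to\Omega$ that gives each $a$ at least $\lfloor(1-\delta)d\pi_a^*\rfloor+1$ preimages. Let $R$ and $I$ be the output law and mutual information of the input $F(e)$ with $e$ uniform. By concavity, $I\ge(1-\delta)C$. Since $F$ is onto, $f_a=dW_a/dR\le d$ and $D(W_a\|R)\le dC$. Lemma 1(a) gives
$$
\int(f_a-1)^2\,dR\le KC .
\tag{6}
$$

We also need a way to read single bits. Let $h_a=dW_a/d\bar W$. Choose two elements of $\Omega$, and call them $0$ and $1$, to maximize $\sigma^2=\int(h_1-h_0)^2d\bar W$. The constant function $1$ is the average of the $h_a$, so $\sigma^2\ge\chi\ge C$.

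Put $T=(h_1-h_0)/\sigma^2$. Under every $W_a$ we have $|T|\le q/C$ and $ET^2\le q/C$. The mean $t_a=\int(h_a-1)T\,d\bar W$ lies in $[-1,1]$, and $t_1-t_0=1$. Take any $r$ independent observations, each drawn from a mixture of the $W_a$. By Bernstein's inequality, the average $\hat T$ of $T$ over them satisfies
$$
\Pr\big(|\hat T-E\hat T|\ge x\big)\le2\exp(-rCx^2/K),\qquad0<x\le1 .
\tag{7}
$$
Let $\bar t=(t_0+t_1)/2$ and $t_R=\int T\,dR$. Exchanging the names $0$ and $1$ negates $T$, so we may assume $t_R\ge\bar t$.

Set
$$
\ell=\lceil J^{1/3}\rceil,\quad b=\lceil0.9\log_2J\rceil,\quad\beta=2^{-b},\quad M=3\ell d,\quad U=\lceil e^{(1-4\delta)J}\rceil .
$$
A sample is a *relay* with probability $\delta$, and otherwise is *ordinary*. It has the following independent uniform attributes:

- a class label $y$;
- an *address* $(c,j,e)\in\mathbb Z_3\times\{1,\dots,\ell\}\times\mathbb Z_d$;
- a *word* $w\in\mathbb Z_2^\ell$ and a *prefix* $v\in\mathbb Z_2^b$;
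- a *serial number* $u\in\{1,\dots,U\}$ and an auxiliary value $\theta\in\mathbb Z_{8M}$.

Its *name* is $\nu=(y,c,j,v,u)$. Number the addresses $\alpha=1,\dots,M$, listing those with $c=0$ first, then $c=1$, then $c=2$.

Draw two tables with independent uniform entries, $A(\nu,w)\in\mathbb Z_d$ and $B(\{\nu,\nu'\})\in\mathbb Z_2$. Define
$$
\operatorname{bit}(x,z)=\begin{cases}w_x(j_z)&\text{if }c_z=c_x+1,\\ w_z(j_x)&\text{if }c_x=c_z+1,\\0&\text{if }c_x=c_z.\end{cases}
$$
An ordinary $x$ and a relay $z$ form an *active* pair if $w_x$ begins with $v_z$. The symmetric similarity is defined in Table 1.

*Table 1. The similarity function for given tables $A$ and $B$.*

| Pair | $s(x,z)=s(z,x)$ |
|---|---|
| both ordinary, $c_x=c_z$ | $\mathbf 1\{(\theta_x+\theta_z\bmod 8M)<\alpha_x+\alpha_z\}$ |
| both ordinary, $c_x\ne c_z$ | $\operatorname{bit}(x,z)+e_x+e_z \bmod 2$ |
| $x$ ordinary, $z$ relay, inactive | $F\big(A(\nu_z,w_x)+e_x+e_z\big)$ |
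| $x$ ordinary, $z$ relay, active | $\mathbf 1\{y_x=y_z\}+w_z(j_x)\bmod 2$ |
| both relays | $\operatorname{bit}(x,z)+B(\{\nu_x,\nu_z\})\bmod 2$ |

In the next two lemmas, probabilities include the choice of tables.

### 6.2. What the Bayes Classifier Can Recover

**Lemma 4:** $H(Y_1,\dots,Y_n\mid S,A,B)=o(n)$, uniformly over channels and designs.

**Proof:** We recover attributes in five stages. At each stage we are given $S$, the tables, and the true attributes of all samples from earlier stages. We show that the new attributes of any one sample can be estimated with negligible error probability. They take at most $e^{KJ}$ values, so by Fano's inequality their conditional entropy is $o(1)$. Summing over samples and stages proves the lemma.

*Stage 1: who is a relay, and the addresses of ordinary samples.* Given the tables and a sample, its $k$ observations are independent and identically distributed. The neighbor's uniform attribute $e$ makes row two of Table 1 a fair bit, and gives row three the output law $R$.

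For a relay, the mean of $T$ is therefore at least $t_R-2(\delta+\beta)\ge\bar t-3\delta$. For an ordinary sample with address $\alpha$, it is within $2\beta$ of
$$
\tau_\alpha=\delta t_R+(1-\delta)\Big(\bar t+\frac{\varphi_\alpha-1/2}{3}\Big),\qquad\varphi_\alpha=\frac{\alpha+\bar\alpha}{8M}\le\frac14,
$$
where $\bar\alpha$ is the mean of the addresses with the same $c$. We have $\tau_\alpha\le\bar t-6\delta$. The values $\tau_\alpha$ increase in steps of at least $(1-\delta)/(24M)$, which is much larger than $\beta$. By (7), the average of $T$ identifies the correct case except with probability $2\exp(-J/(KM^2))$, which is negligible.

*Stage 2: words of ordinary samples.* Fix an ordinary $x$ and a position $j$. Note that $k\ge J/\ln q$. By a Chernoff bound, except with negligible probability, $x$ has at least $k/(K\ell)$ ordinary neighbors $z$ with $c_z=c_x+1$ and $j_z=j$. Each of these similarities is $w_x(j)$ plus a known bit, and at least half have the same known bit. By (7), those observations determine $w_x(j)$ except with probability $2\exp(-J/(K\ell))$. Take a union bound over $j$.

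*Stage 3: names of relays.* Fix a relay $z$, and write $S_x$ for its observation with neighbor $x$. For each candidate $(\nu,e)$ put
$$
\Lambda(\nu,e)=\prod_x f_{F(A(\nu,w_x)+e_x+e)}(S_x),
$$
where $x$ ranges over the ordinary neighbors whose words do not begin with the prefix in $\nu$. Output a name $\nu$ for which some $\Lambda(\nu,e)\ge e^{(1-3\delta)J}$.

For the true candidate, the neighbors contribute independently given $z$ and the tables. Lemma 1(a), with $-\rho$ in place of $\rho$, gives
$$
E\,\Lambda(\nu_z,e_z)^{-\rho}\le\exp\big(-(\rho-K\rho^2)(1-\delta)(1-\beta)kI\big).
$$
Take $\rho>0$ to be a small constant. Since $kI\ge(1-\delta)J$, Markov's inequality shows that the true candidate passes except with probability $e^{-J/K}$.

For $\nu\ne\nu_z$, condition on the samples and the row $A(\nu_z,\cdot)$. Averaging $\Lambda(\nu,e)$ over the channel noise gives $\prod_x(1+\xi_x)$, where
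$$
\xi_x=\int\big(f_{F(A(\nu,w_x)+e_x+e)}-1\big)\big(f_{s(x,z)}-1\big)\,dR\ \ge-1 .
$$
Each $\xi_x$ is a mean-zero function of the uniform entry $A(\nu,w_x)$, and $|\xi_x|\le KC$ by (6). Factors with different words are independent. A word that occurs once contributes expectation $1$. A word that occurs $r\ge2$ times contributes at most $\exp(KC^2r(r-1))$, by $1+\xi\le e^\xi$ and Hoeffding's lemma.

The expected number of ordered pairs of distinct neighbors with equal words is at most $k^22^{-\ell}$. So this number is at most $C^{-2}$, except with the negligible probability $J^22^{-\ell}$. When it is, the conditional expectation of $\Lambda(\nu,e)$ is at most $K$. There are at most $KJ^2U$ candidates. By Markov's inequality, the probability that any wrong name passes is at most $KJ^2e^{-\delta J}$.

*Stage 4: words of relays.* The names determine $c$, $j$ and the relevant entries of $B$. Repeat Stage 2 with relay neighbors.

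*Stage 5: labels.* A relay's label is part of its name. Fix an ordinary $x$ and a class $g$. Except with negligible probability, $x$ has at least $k\beta/K$ active pairs with relays of class $g$. Each of these similarities is $\mathbf 1\{y_x=g\}$ plus a known bit. Since $J\beta\ge J^{1/10}/2$, the argument of Stage 2 recovers this indicator with negligible error probability. ∎

### 6.3. What a Learner Can Recover

**Lemma 5:** For large $n$ and every $i$, $I\big(Y_i;\,S,(Y_l)_{l\ne i}\big)\le2\delta\ln G$.

**Proof:** We use the following strong data processing inequality [Ordentlich & Polyanskiy, 2022]. If $V\to a\to O$ is a Markov chain whose second step is the channel $W$, then
$$
I(V;O)\le\Big(\max_{a',a''}\int\big(\sqrt{dW_{a'}}-\sqrt{dW_{a''}}\big)^2\Big)\,I(V;a).
$$
The coefficient is at most $4C$. Indeed, relative entropy dominates squared Hellinger distance, so by the triangle inequality the uniform input on $\{a',a''\}$ has mutual information at least a quarter of the integral. Thus $I(V;O)\le p\,I(V;a)$ with $p=\min(1,4C)$.

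Equality holds for the erasure channel that reveals $a$ exactly with probability $p$. Apply this to one pair at a time, conditioning on the other observations and the other labels. The information about $Y_i$ does not decrease when the observation is replaced by its erasure version. So we may assume that each listed similarity is independently *revealed* with probability $p$, and otherwise erased. Note that $kp\le4J$.

Let $\mathcal E$ be the event that sample $i$ is ordinary and that every relay $z$ in a revealed active pair with $i$ satisfies two conditions:

1. No other ordinary sample $x$ with $j_x=j_i$ is in a revealed active pair with $z$.
2. Each revealed pair of relays containing $z$ has an unordered pair of serial numbers that occurs on no other revealed pair of relays.

A union bound over paths of length two shows that the first condition fails with probability at most $(kp)^2\beta^2/\ell=O(J^{-2/15})$.

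For the second, choose such a path and one further pair. At most $2k$ pairs meet the last pair of the path, and each matches its serial numbers with probability $1/U$. At most $nk/2$ pairs are disjoint from it, and each matches with probability at most $2/U^2$. The failure probability is therefore at most $(4J)^3(2/U+n/U^2)$. This tends to zero, because $n\le e^{2J/(1+\epsilon)}$ and $(1-4\delta)(1+\epsilon)>1$. Hence $\Pr(\mathcal E)\ge1-2\delta$ for large $n$.

Now condition on which pairs are revealed, on $A$, on who is a relay, and on all attributes except $Y_i$ and the relays' words. This determines whether $\mathcal E$ occurs. The label $Y_i$, the relays' words and $B$ remain independent and uniform.

Suppose $\mathcal E$ occurs, and change $Y_i$ from $g$ to $g'$. For each relay $z$ in a revealed active pair with $i$, add $\mathbf 1\{g=y_z\}+\mathbf 1\{g'=y_z\}$ to $w_z(j_i)$, modulo $2$. This restores the revealed similarities of sample $i$. By the first condition, it changes no other revealed active pair.

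Next, for each revealed pair of relays, add any resulting change in $\operatorname{bit}$ to its entry of $B$. By the second condition, this restores that similarity and affects no other revealed one.

These changes form a fixed translation of the relays' words and $B$, so they preserve the uniform distribution. The revealed similarities therefore have the same conditional law for every value of $Y_i$. The entropy of $Y_i$ given the observations and the other labels is thus at least $\Pr(\mathcal E)\ln G$. ∎

**Theorem 2:** For all $q$, $G$ and $\epsilon,\gamma>0$ there is $n_0$ with the following property. Let $n\ge n_0$, let the design be $k$-regular, and let $kC\ge(1+\epsilon)\frac12\ln n$. For every classifier there is a problem, with finite $\mathcal B$ and a symmetric deterministic similarity, such that
$$
L_m^*\le\gamma\quad\text{for all }m\ge\gamma n,\qquad\text{but}\qquad\bar L\ge1-\frac1G-\gamma .
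$$
The same statement holds with $\bar L$ replaced by $L_m$ for any one prescribed $m$.

**Proof:** A Bayes error is at most the corresponding conditional entropy in nats. By the chain rule and Lemma 4, the average of $\bar L^*$ over the tables is at most some $\eta=o(1)$. By Lemma 5 and Pinsker's inequality, the average of each $L_m$ is at least $1-1/G-\sqrt{\delta\ln G}$.

Tables with $\bar L^*\le\sqrt\eta$ have probability at least $1-\sqrt\eta$. For one of them, $\bar L$ (or the prescribed $L_m$) is at least $1-1/G-\sqrt{\delta\ln G}-\sqrt\eta$. By monotonicity, $L^*_m\le n\bar L^*/(m+1)\le\sqrt\eta/\gamma$ for $m\ge\gamma n$. Choose $\delta$ small and then $n_0$ large. ∎

Random guessing has error $1-1/G$, so Theorems 1 and 2 together prove (1). Theorem 2 remains true if the learner is told the similarity function. Take $\mathcal B$ to be the disjoint union of the spaces for all tables, and let the unknown distribution select one piece.

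## 7. Discussion

For finite-valued similarities on a fixed regular design with known noise, ignorance of the model costs asymptotically nothing in mean error below $\frac12\ln n$ nats per sample. Above that level its worst-case cost is as large as possible. The positive result does not identify the model or recover clusters. It bounds the divergence between posteriors, so the same proof covers asymmetric misclassification costs in $[0,1]$.

Several questions remain open. The classifier sums over exponentially many assignments and tables, and we do not know what guarantee an efficient classifier can give. Our designs do not depend on the data, so they do not cover neighborhoods chosen by similarity, as in the local classifier of Cazzanti and Gupta. At a single training size, Theorem 1 gives the learner about $n^{1-c}$ more labels than the benchmark, and we have not determined whether this allowance is needed. The width of the transition around $\frac12\ln n$ is also unknown.
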